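# Stability of SGD on Nonsmooth Convex Losses: A Short Proof, Tight in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform argument stability measures how far the output of a learning algorithm can move when one training example is replaced. Bassily, Feldman, Guzmán and Talwar (2020) determined it for gradient descent and two forms of stochastic gradient descent on Lipschitz convex losses. With $n$ examples and $T$ steps of size $\eta$, it is governed by $\eta\sqrt T+\eta T/n$.

We give a simpler, self-contained proof of both directions. The upper bound is a telescoping sum, and it improves the original constants. The lower bound treats all three algorithms together, using a maximum of three affine functions in the plane. The original construction needs dimension $\min\{T,1/\eta^2\}$. We also correct two points in the original statement.

## 1 Introduction

An algorithm generalizes well if no single example has much influence on its output. For an algorithm $\mathcal A$ with values in $\mathbb R^d$, this influence is measured by the *uniform argument stability* (UAS) random variable
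$$\delta=\|\mathcal A(S)-\mathcal A(S')\|.$$
Here $S$ and $S'$ differ in one of their $n$ entries, and the two runs share their internal randomness.

Hardt et al. (2016) bounded this quantity by $O(\eta T/n)$ in expectation for stochastic gradient descent (SGD) on smooth convex losses. In that setting a step on a shared example cannot separate the two runs, so it suffices to add up the effects of the replaced example. Without smoothness, every step can separate them. Bassily et al. (2020), henceforth BFGT, showed that this costs an additional $\eta\sqrt T$, and that the cost is unavoidable in high dimension. Their theorem underlies generalization bounds for multi-pass SGD and an optimal algorithm for private convex optimization.

### 1.1 Our Results

We reprove the main result of BFGT, namely the upper and lower bounds of their Sections 3 and 4, collected in their Table 1. Normalize the radius and the Lipschitz constant to one, and put
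$$B=2\min\{1,\ \eta\sqrt T+\eta T/n\}.$$

| Algorithm | Upper bound on $\delta$ | Worst-case $\mathbb E[\delta]$ |
|---|---|---|
| GD (full batch) | $B$ | $\Theta(B)$ |
| SGD (with replacement) | $2B$, with probability $\ge1-e^{-\sqrt{T-1}}$ | $\Theta(\min\{1,T/n\}\,B)$ |
| SGD (fixed permutation) | $B$ | $\Theta(\min\{1,T/n\}\,B)$ |

*Table 1: UAS for constant step size, $T\ge3$ and any $d\ge2$. Section 3 allows varying step sizes.*

These bounds imply those of BFGT, apart from two points where the original statement is false as written. Appendix A gives the details.

- The failure probability for sampling with replacement is stated there as $e^{-n/2}$. We recover this value when $T-1\ge n^2/4$, and show that it fails when $T\to\infty$ with $T=o(n^2)$.
- In the lower bounds for SGD, the factor $\min\{1,T/n\}$ must stand outside the truncation at the diameter.

### 1.2 Overview of Techniques

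- **Upper bounds.** BFGT unroll a recurrence for the squared distance and solve it by an induction that compares each distance with the running maximum and completes a square. They analyze $T\le n$ separately. We work with the distance itself and subtract the growth that nonsmoothness alone could cause. The excess obeys the recurrence of the smooth case, so it telescopes. The case $T\le n$ needs no further recurrence.

- **Lower bounds.** BFGT obtain $\eta\sqrt T$ from $T$ orthogonal steps, analyze each algorithm in turn, and derive the term $\eta T/n$ from a statistical minimax bound. We use a loss that is flat on a planar wedge of angle about $1/\sqrt T$. One run rests inside the wedge. The other is nudged out, and then jumps back and forth across it, advancing by about $\eta/\sqrt T$ per round trip. One exact formula describes this trajectory for all three algorithms, and linearity of expectation counts the jumps. A linear loss gives $\eta T/n$.

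### 1.3 Other Related Work

The estimate that a shared subgradient step takes distance $r$ to at most $\sqrt{r^2+4L^2\eta^2}$ is from BFGT; see also Lei and Ying (2020). Bravo et al. (2025) treat it as a modulus of continuity, as we do, in their study of privacy and mixing. Our change to the upper bound lies only in how this estimate is accumulated, which we reduce to the summation of Hardt et al. (2016).

From BFGT's lower bound we keep the idea of one run resting in a flat region while a small linear loss dislodges the other. Amir et al. (2021) build generalization lower bounds on that construction. Livni (2024) makes the mechanism work with about $T^{1/3}$ coordinates, using a more elaborate function.

Bouncing between two nearly opposite linear pieces is not new. It is the familiar way to make the perceptron converge slowly, and Beretta et al. (2026) use it to prove last-iterate lower bounds in fixed dimension. Shin and Park (2026) give a planar instability example for smooth losses, where the expansion is caused by rounding. We know of no earlier $\eta\sqrt T$ stability lower bound for exact (S)GD in fixed dimension. The term $\eta T/n$ is known to be tight even for smooth losses (Zhang et al., 2022), and the linear instance we use for it is standard.

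## 2 Notation and Preliminaries

Let $\mathcal X\subseteq\mathcal B(0,R)\subseteq\mathbb R^d$ be closed and convex, and write $r_+=\max\{r,0\}$. Each loss $f(\cdot,z)$ is convex and $L$-Lipschitz on a neighborhood of $\mathcal X$. We fix a choice of subgradient $\nabla f(x,z)$, whose norm is then at most $L$. We use two standard facts: the projection $\mathsf{Proj}_{\mathcal X}$ is nonexpansive, and subgradients are monotone, meaning $\langle\nabla f(x,z)-\nabla f(y,z),x-y\rangle\ge0$.

**Algorithms.** On a dataset $S=(z_1,\dots,z_n)$, each algorithm starts from a fixed $x^1\in\mathcal X$ and iterates
$$x^{t+1}=\mathsf{Proj}_{\mathcal X}\big(x^t-\eta_t\nabla f_t(x^t)\big),\qquad 1\le t<T. \tag{1}$$

- *GD* uses $f_t=\frac1n\sum_j f(\cdot,z_j)$, with the averaged subgradient.
- *rSGD* uses $f_t=f(\cdot,z_{i_t})$, with independent uniform indices $i_t\in[n]$.
- *PerSGD* uses $f_t=f(\cdot,z_{i_t})$, where $i_t$ cycles through a permutation of $[n]$. In statements about expectations, the permutation is uniformly random.

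The output is $\sum_{t\le T}q_tx^t$ for a fixed probability vector $q$. This includes the last iterate and all the averages used by BFGT.

**Neighboring runs.** Let $S'$ differ from $S$ only at index $i$, and let $f_t'$ and $y^t$ be its objectives and iterates. Let $w_t$ be the weight of example $i$ in $f_t$. Thus $w_t=1/n$ for GD and $w_t=\mathbf 1\{i_t=i\}$ for SGD. Then
$$\|\nabla f_t(x)-\nabla f_t'(x)\|\le2Lw_t\qquad(x\in\mathcal X). \tag{2}$$
Let $\tau$ be the first $t$ with $w_t>0$, or $\infty$ if there is none. Then $x^t=y^t$ for $t\le\tau$. Finally, set
$$p=1\ \text{ for GD},\qquad p=\min\{1,T/n\}\ \text{ for rSGD and PerSGD}.$$
A union bound gives $\mathbb P[\tau<T]\le p$. Conversely, for both forms of SGD and any $j$ consecutive steps,
$$\mathbb P[\text{one of these steps selects } i]\ \ge\ \tfrac12\min\{1,j/n\}. \tag{3}$$
Indeed, this probability equals $\min\{1,j/n\}$ for PerSGD and is at least $1-e^{-j/n}$ for rSGD.

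## 3 Upper Bounds on Uniform Argument Stability

### 3.1 The Basic Lemma

The following is Lemma 3.1 of BFGT, with the coefficient of the second sum lowered from 2 to 1.

**Lemma 3.1.** *Let $(x^t)$ and $(y^t)$ follow (1) for convex $L$-Lipschitz objectives $(f_t)$ and $(f'_t)$. Suppose that $x^{t_0}=y^{t_0}$ for some $t_0<T$, and that $\|\nabla f_t(x^t)-\nabla f'_t(x^t)\|\le a_t$ for all $t$. Then*
$$\|x^T-y^T\|\le2L\sqrt{\sum_{t=t_0}^{T-1}\eta_t^2}+\sum_{t=t_0+1}^{T-1}\eta_ta_t .$$

*Proof.* Put $\delta_t=\|x^t-y^t\|$ and $\varphi_t(r)=\sqrt{r^2+4L^2\eta_t^2}$. The vector $g=\nabla f_t'(x^t)-\nabla f_t'(y^t)$ satisfies $\|g\|\le2L$ and $\langle g,x^t-y^t\rangle\ge0$. Hence
$$\delta_{t+1}\le\|x^t-y^t-\eta_tg\|+\eta_ta_t\le\varphi_t(\delta_t)+\eta_ta_t .$$
Define $r_{t_0}=0$ and $r_{t+1}=\varphi_t(r_t)$, so that $r_T$ is the first term of the claimed bound. Since $\varphi_t$ is nondecreasing and 1-Lipschitz on $[0,\infty)$,
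$$(\delta_{t+1}-r_{t+1})_+\le(\delta_t-r_t)_++\eta_ta_t .$$
Sum over $t_0<t<T$, and note that $\delta_{t_0+1}\le2L\eta_{t_0}=r_{t_0+1}$. ∎

### 3.2 Upper Bounds for GD and SGD

**Theorem 3.2.** *Let*
$$B=\min\Bigg\{2R,\ 2L\Bigg(\sqrt{\sum_{t<T}\eta_t^2}+\frac1n\sum_{t<T}\eta_t\Bigg)\Bigg\},$$
*and for PerSGD assume that the step sizes are nonincreasing. For all neighboring $S,S'$:*

*(a) GD satisfies $\delta\le B$, and so does PerSGD with any permutation.*

*(b) All three algorithms satisfy $\mathbb E[\delta]\le pB$.*

*(c) For rSGD with constant step size $\eta$ and any $s>0$, with probability at least $1-e^{-s}$,*
$$\delta\le\min\Big\{2R,\ 2L\eta\Big(\sqrt{T-1}+\frac{2(T-1)}n+s\Big)\Big\}.$$

Taking $s=\sqrt{T-1}$ in (c) gives BFGT's threshold $4L\eta\big(\sqrt{T-1}+(T-1)/n\big)$.

*Proof.* We always have $\delta\le2R$, and $\delta=0$ if $\tau\ge T$. If $\tau<T$, apply Lemma 3.1 to each iterate after time $\tau$, with $t_0=\tau$ and with $a_t=2Lw_t$ from (2). Averaging gives
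$$\delta\le2L\Bigg(\sqrt{\sum_{t<T}\eta_t^2}+W\Bigg),\qquad W=\sum_{\tau<t<T}\eta_tw_t .$$

(a) It suffices to show $W\le\frac1n\sum_{t<T}\eta_t$. For GD this is immediate. For PerSGD, $W=\eta_{\tau+n}+\eta_{\tau+2n}+\cdots$. Each term is at most the mean of the $n$ step sizes ending with it, and these windows are disjoint.

(b) For rSGD, given $\tau$, each later weight has mean $1/n$, so $\mathbb E[\delta\mid\tau]\le B$. For the other algorithms the same holds by (a). Thus $\mathbb E[\delta]\le\mathbb P[\tau<T]\,B\le pB$.

(c) Here $W\le\eta N$ with $N=\sum_{t<T}w_t$, and $\mathbb E[e^N]=(1+\frac{e-1}n)^{T-1}\le e^{2(T-1)/n}$. By Markov's inequality, $\mathbb P[N>2(T-1)/n+s]\le e^{-s}$. ∎

## 4 Lower Bounds on Uniform Argument Stability

As in BFGT, take $\mathcal X=\mathcal B(0,1)$, $L=1$, $x^1=0$ and a constant step size $\eta>0$. We assume that the output gives some weight to the second half of the run:
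$$\sum_{t>m}q_t\ge\frac13,\qquad m=\lceil T/2\rceil. \tag{4}$$
For $T\ge2$ this holds for the last iterate and for the uniform average. It also holds for BFGT's PerSGD output, the mean of the starting points of $K\ge2$ epochs, for which the sum is $\lfloor K/2\rfloor/K$.

**Theorem 4.1.** *Let $d\ge2$ and $T\ge3$, and assume (4). For each of the three algorithms there are 1-Lipschitz convex losses and neighboring datasets such that, for every choice of subgradients,*
$$\mathbb E[\delta]\ge c\,p\,\min\{1,\ \eta\sqrt T+\eta T/n\},$$
*where $c>0$ is an absolute constant.*

Only two coordinates are used, and we write $x=(u,v)$. The examples lie in $\{0,1\}$. All entries of $S'$ are $0$, while $S$ has a single $1$, at index $i$. Thus $f_t=(1-w_t)f(\cdot,0)+w_tf(\cdot,1)$. The loss $f(\cdot,0)$ will be constant near the origin. Therefore $y^t=0$ for all $t$, and $\delta=\|\sum_tq_tx^t\|$.

### 4.1 The Planar Instance

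Let $n\ge2$ and $h=\frac14\min\{\eta,1/\sqrt T\}$. Put $\omega=1-1/n$ for GD and $\omega=1$ for SGD. Define
$$f(x,0)=\frac h{\omega\eta}\max\Big\{\frac h{16nT},\ \ u,\ \ -u-\frac v{\sqrt T}\Big\},\qquad f(x,1)=-\frac h{8\eta T}(u+v).$$
Both losses are convex, and they are 1-Lipschitz because $h/(\omega\eta)\le1/2$.

Call step $t$ a *bounce* if $t>\tau$ and $w_t<1$. At a bounce, $1-w_t=\omega$. Let $k_t$ be the number of bounces before step $t$, and let $b_t=\frac1{8T}\sum_{s<t}w_s$, which lies in $[0,\frac18]$.

**Lemma 4.2.** *For every $t\le T$,*
$$x^t=h\Big(b_t-\mathbf 1\{k_t\text{ odd}\},\ \ b_t+\frac{\lfloor k_t/2\rfloor}{\sqrt T}\Big).$$

*Proof.* Points of this form have norm at most $2h\sqrt T\le1/2$, so the projection leaves them fixed. We use induction, starting from $x^1=0$.

At step $t$, the linear loss adds $\frac{hw_t}{8T}(1,1)$, which accounts for the change in $b_t$. If the step is not a bounce, then $x^t=0$ or $w_t=1$, and $f(\cdot,0)$ contributes nothing. At a bounce we have $b_t\ge1/(8nT)$, and there are two cases.

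- If $k_t$ is even, then $u=hb_t>h/(16nT)$ and the third piece is negative. The second piece is the unique maximum, so $f(\cdot,0)$ adds $h(-1,0)$.
- If $k_t$ is odd, then $u<0$ and the third piece equals $h\big(1-b_t-b_t/\sqrt T-\lfloor k_t/2\rfloor/T\big)\ge h/4$. It is the unique maximum, so $f(\cdot,0)$ adds $h(1,1/\sqrt T)$.

In both cases the formula holds with $k_{t+1}=k_t+1$. ∎

### 4.2 Lower Bounds for GD and SGD

*Proof of Theorem 4.1.* It suffices to obtain whichever of $\eta\sqrt T$ and $\eta T/n$ is larger.

**Case $T\le n^2$.** Then $n\ge2$, and we use the planar instance. The linear functional $\ell(x)=v-u/(2\sqrt T)$ satisfies $\ell(x)\le2\|x\|$, and Lemma 4.2 gives $\ell(x^t)\ge hk_t/(2\sqrt T)$. Since $k_t$ is nonnegative and nondecreasing, (4) yields
$$\delta\ge\frac{h\,k_{m+1}}{12\sqrt T}.$$

For $1\le j<m$, the probability that step $j+1$ is a bounce is:

- $1$ for GD;
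- at least $\frac14\min\{1,j/n\}$ for rSGD, by (3) and independence;
- $j/n$ for PerSGD if $j<n$, and $1-1/n$ if $j\ge n$.

Each of these is at least $pj/(4T)$. Using $m\ge T/2$ and $m-1\ge T/4$, we get
$$\mathbb E[k_{m+1}]\ge\frac{p\,m(m-1)}{8T}\ge\frac{pT}{64}. \tag{5}$$
Hence $\mathbb E[\delta]\ge ph\sqrt T/768=p\min\{1,\eta\sqrt T\}/3072$.

**Case $T>n^2$.** Use the *linear instance* $f(x,0)=0$, $f(x,1)=-u$. Its iterates are $x^t=(\min\{1,\eta\sum_{s<t}w_s\},0)$. Since $m\ge n$, the first $m$ steps contain $J=\lfloor m/n\rfloor\ge T/(4n)$ disjoint blocks of $n$ consecutive steps. Let $H\le J$ count the blocks whose weights sum to at least $1$. We have $H=J$ for GD, and $\mathbb E[H]\ge J/2$ for SGD by (3). By (4),
$$\delta\ge\tfrac13\min\{1,\eta H\}\ge\frac H{3J}\min\{1,\eta J\}.$$
Hence $\mathbb E[\delta]\ge\frac1{24}\min\{1,\eta T/n\}$. ∎

## 5 Discussion and Open Problems

Dimension two is the smallest in which the term $\eta\sqrt T$ can appear. On the line, $g$ and $x^t-y^t$ in the proof of Lemma 3.1 cannot have opposite signs. That proof therefore works with $\varphi_t(r)=\max\{r,2L\eta_t\}$, and the square root in Theorem 3.2 can be replaced by $\max_t\eta_t$.

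Our lower bound, like the original, starts from a prescribed point, so it does not answer BFGT's question about random initialization. It also uses the constant step size to make consecutive horizontal jumps cancel. We do not know for which varying schedules the term $\sqrt{\sum_t\eta_t^2}$ is attained in fixed dimension.

## References

Amir, I., Koren, T., and Livni, R. (2021). SGD generalizes better than GD (and regularization doesn't help). *COLT*. arXiv:2102.01117.

Bassily, R., Feldman, V., Guzmán, C., and Talwar, K. (2020). Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*. arXiv:2006.06914. (Statements and numbering refer to the arXiv version.)

Beretta, G., Cesari, T., Colomboni, R., and Paudice, A. (2026). A minimax analysis of the last iterate of the subgradient method in finite dimension. arXiv:2607.15980.

Bravo, M., Flores-Mella, J. P., and Guzmán, C. (2025). Mixing times and privacy analysis for the projected Langevin algorithm under a modulus of continuity. arXiv:2501.04134.

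Hardt, M., Recht, B., and Singer, Y. (2016). Train faster, generalize better: Stability of stochastic gradient descent. *ICML*. arXiv:1509.01240.

Lei, Y. and Ying, Y. (2020). Fine-grained analysis of stability and generalization for stochastic gradient descent. *ICML*. arXiv:2006.08157.

Livni, R. (2024). The sample complexity of gradient descent in stochastic convex optimization. arXiv:2404.04931.

Shin, J. and Park, S. (2026). Uniform stability and generalization error of GD and SGD on fixed-point parameters. arXiv:2606.06934.

Zhang, Y., Zhang, W., Bald, S., Pingali, V., Chen, C., and Goswami, M. (2022). Stability of SGD: Tightness analysis and improved bounds. *UAI*. arXiv:2102.05274.

## A Comparison with the Original Statements

**The failure probability.** Theorem 3.3 of BFGT asserts that, for rSGD, $\delta$ exceeds $4L\eta(\sqrt{T-1}+(T-1)/n)$ with probability at most $e^{-n/2}$. Theorem 3.2(c) gives this when $T-1\ge n^2/4$. That range includes the choice $T=n^2$ behind their optimal-risk and privacy results.

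The assertion fails when $T\to\infty$ and $T=o(n^2)$. Take the linear instance with $\eta=1/T$ and uniform averaging. The threshold is then at most $8\eta\sqrt T$. Among the first $m$ steps choose $J=\lceil25\sqrt T\rceil$ disjoint blocks of length $j=\lfloor m/J\rfloor=\Theta(\sqrt T)$. If every block selects $i$, then $\delta\ge\eta J/3>8\eta\sqrt T$. By (3) and independence, this event has probability at least
$$\Big(\frac j{2n}\Big)^J=\exp\Big(-O\big(\sqrt T\log(n/\sqrt T)\big)\Big)=e^{-o(n)}.$$

**The truncation.** For SGD, BFGT state the lower bound $\Omega(\min\{1,\ p\eta\sqrt T+\eta T/n\})$, with the truncation given in the caption of their table. For $T\ge n$ this is Theorem 4.1. For $T<n$ we have $\eta T/n=p\eta$, so the two bounds agree up to constants when $\eta\sqrt T\le1$. When $T<n$ and $\eta\sqrt T>1$, Theorems 3.2(b) and 4.1 show that the true order is $p$. The original expression can exceed this by an unbounded factor.

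**Dimension one.** For $T\ge3$, the hypothesis $d\ge\min\{T,1/\eta^2\}$ of BFGT permits $d=1$ only if $\eta\ge1$. Theorem 4.1 holds in this case too. The linear instance is already one-dimensional. In the planar instance, set $h=1/4$ and delete both $v$ and the third piece. The first bounce now lands in the flat region, and the iterate stays in that region, so $x^t=h(b_t-\min\{1,k_t\})$. If $k_{m+1}\ge1$, then (4) gives $\delta\ge h(\frac13-\frac18)$. By (5) and $k_{m+1}\le T$, this event has probability at least $p/64$. Hence $\mathbb E[\delta]=\Omega(p)$.

**Degenerate runs.** If $T=1$, or if PerSGD averages the starting points of a single epoch, the output is $x^1$ and $\delta=0$. If $T=2$, then (2) gives $\delta\le2q_2\min\{1,\eta w_1\}$, and the linear instance attains half of this. So the conditions $T\ge3$ and $K\ge2$ exclude only trivial cases.
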